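# Tight Communication Bounds for Edge-Assisted Installation of Linear On-Sensor Rules in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge server knows a linear decision rule on $d$ features, and a sensor knows the distribution of its own observations. For all sufficiently large $d$, we determine up to constant factors how many bits they must exchange, in the worst case, for the sensor to reproduce the rule with error $\varepsilon$. Shared randomness and unlimited computation are allowed. For densities bounded by $K$ on the unit cube and $\varepsilon\le10^{-4}$, sending the parameters, as in the scheme of Burago and Levorato, costs $\Theta(d\log(K/\varepsilon))$ bits, and so does the best one-way protocol. The optimal interactive cost is only $\Theta(\log K+d\log(1/\varepsilon))$. For arbitrary distributions of $b$-bit features and $\varepsilon\le1/5$, the cost is $\Theta(d^2b)$ with or without interaction. In that setting, the same order is needed even for a transmission filter to outperform random sampling by a fixed amount.**

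***Index Terms*—Internet of Things, information selection, communication complexity, linear classifiers, side information.**

## I. Introduction

A sensor that cannot upload everything it observes has to decide locally which observations matter, although the knowledge needed for that decision resides at the network edge. Burago and Levorato [1] (see also [2]) address this by giving the sensor two linear rules, a classifier and a transmission filter, whose parameters the edge trains and sends back. Their analysis limits the fraction of observations transmitted and treats the parameters as exact real numbers. The cost of delivering the parameters nevertheless shapes their design. They note that the scheme stops paying off once a parameter vector is about as large as an observation. They also let the two rules share one vector, on the grounds that a filter needs less precision than a classifier.

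How far this design can be improved depends on how many bits a linear rule costs. The precision required is set by the way the observations crowd around the separating hyperplane. Only the edge knows the hyperplane and only the sensor knows the observations, so neither side can determine that precision alone.

If the edge knew the distribution, it could name an element of an $\varepsilon$-cover in $O(d\log(1/\varepsilon))$ bits [3]. If it knows only that the density is at most $K$, a cover at scale $\varepsilon/K$ gives $O(d\log(K/\varepsilon))$, as in smoothed learning [4]. For $b$-bit features, Feldman and Xiao [5] proved a lower bound of $\Omega(d^2b)$ when only the holder of the rule speaks. Their problem concerns one point, and drops to $db+1$ bits once the other side may send that point. Interactive lower bounds of order $b$ are known for one point in constant dimension [6], [7]. The lower bounds for distributed learning in [8], [9] concern reconciling two labeled samples, whereas here one side already holds a correct rule. The opposite task, encoding an observation for use with many rules, is studied in [10].

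In this paper, we find the optimal cost with unrestricted interaction, for large $d$ and small $\varepsilon$. The answer depends on the type of the features.

| Features | One-way, or by sending parameters | Unrestricted |
|---|---|---|
| Density at most $K$ on the unit cube, $\varepsilon\le10^{-4}$ | $\Theta(d\log(K/\varepsilon))$ | $\Theta(\log K+d\log(1/\varepsilon))$ |
| $b$ bits per coordinate, any distribution, $\varepsilon\le1/5$ | $\Theta(d^2b)$, cf. [5] | $\Theta(d^2b)$ |

In the first row, the delivery method of [1] can be improved by a factor as large as order $d$. The sensor's unlabeled data serve as side information, in the spirit of [11], [12]: few hyperplanes can demand high precision, and the sensor can list them. In the second row, no protocol beats sending the exact rule by more than a constant factor.

## II. Rule Installation Problem

The edge holds a *linear rule* $\delta(x)=\mathbb 1[\langle\theta,x\rangle>\eta]$ with real parameters. The sensor holds a probability distribution $P$ of feature vectors $x\in\mathbb R^d$. They exchange bits under a two-party protocol with shared randomness, after which the sensor outputs a measurable binary rule $\widehat\delta$, not necessarily linear.

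The *cost* $T$ of a protocol is the largest total number of bits sent in both directions, so there are at most $2^T$ transcripts for each value of the randomness. Silence in a time slot, if it carries information, counts as a bit. A protocol is *$\varepsilon$-accurate* if, for every admissible pair $(\delta,P)$,

$$\Pr\big[P(\widehat\delta\ne\delta)\le\varepsilon\big]\ge2/3. \tag{1}$$

This is a favorable case of the problem in [1]. The reference rule is itself linear, the sensor knows $P$ exactly, and computation is free. Our lower bounds therefore also apply to weak sensors that see only samples. Our upper bounds concern the delivery of a linear rule that the edge has already chosen.

We distinguish two restricted kinds of protocols. In a *one-way* protocol only the edge speaks, although the sensor may use $P$ to decode. In an *explicit* protocol both sides may speak, but $\widehat\delta$ must be a linear rule determined by the transcript and the shared randomness. A finite-precision implementation of [1], in which the sensor installs the parameters it receives, is explicit.

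Write $Q^n\triangleq[-\frac12,\frac12]^n$. We consider two classes of distributions:

- *Bounded densities.* $P$ has a density at most $K$ on $Q^d$. After rescaling, every continuous compactly supported density, as assumed in [1], is of this kind for some $K$.
- *Quantized features.* $P$ is an arbitrary distribution on $\{0,\dots,2^b-1\}^d$.

A quantized observation takes $db$ bits. For bounded densities the corresponding size is $\log K$: rejection sampling from shared uniform proposals specifies an exact sample from $P$ by a geometric index of mean $K$.

Logarithms are binary and norms of vectors are Euclidean. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## III. Finite-Precision Challenges

We need to control how much probability can lie near a hyperplane, to show that the labels of nearby points are hard to predict, and to find the necessary precision cheaply. We treat these three issues in turn.

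### A. Density of the Decision Value

We use two published inequalities, due to Beckner [13] and Ball [14], respectively.

**Lemma 1.**

1) *Let $\widehat f(\omega)=\int f(x)e^{-2\pi i\langle\omega,x\rangle}dx$ on $\mathbb R^n$. For $2\le r<\infty$ and $1/r+1/r'=1$,*
$$\|\widehat f\|_r\le\big(r'^{1/r'}/r^{1/r}\big)^{n/2}\|f\|_{r'}.$$
2) *If $x$ is uniform on $Q^n$ and $\theta\ne0$, then $\langle\theta,x\rangle$ has a density at most $\sqrt2/\|\theta\|$.*

The first inequality implies that an inner product of independent vectors has a regular density, with constants that do not depend on the dimension.

**Lemma 2.** *Let $n\ge3$, and let $\alpha,\beta\ge0$ be functions on $\mathbb R^n$ with integrals at most $1$ and $\|\alpha\|_\infty\|\beta\|_\infty\le\rho^n$. The image of the measure $\alpha(x)\beta(w)\,dx\,dw$ under $(x,w)\mapsto\langle x,w\rangle/\sqrt n$ has a density $g$ such that*

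$$g\le C\rho,\qquad |g(s)-g(s')|\le C\rho^{5/4}|s-s'|^{1/4}. \tag{2}$$

*Proof.* The Fourier transform of the image is $\chi(t)=\int\widehat\alpha(tw/\sqrt n)\beta(w)\,dw$. For $r\ge2$, we have $\|\alpha\|_{r'}^r\le\|\alpha\|_\infty$ and $(r')^{r-1}\le e$. Put $y=t^2/(n\rho^2)$. For $t\ne0$, Hölder's inequality, a change of variables, and Lemma 1 give

$$|\chi(t)|^r\le\|\beta\|_\infty\Big(\frac{\sqrt n}{|t|}\Big)^n\|\widehat\alpha\|_r^r\le\Big(\frac e{ry}\Big)^{n/2}.$$

If $y\le e^2/2$, take $r=e^2/y$ to obtain $|\chi(t)|\le\exp(-ny/(2e^2))$. Otherwise take $r=2$ to obtain $|\chi(t)|\le(e/(2y))^{n/4}$. In both cases $|\chi(t)|\le(1+y/4)^{-n/4}$. Since $(1+s/n)^n$ increases with $n$ for $s>0$,

$$|\chi(t)|\le\big(1+t^2/(12\rho^2)\big)^{-3/4}.$$

Hence $\int|\chi|\le C\rho$ and $\int|t|^{1/4}|\chi(t)|\,dt\le C\rho^{5/4}$. Fourier inversion and the inequality $|e^{is}-e^{is'}|\le2|s-s'|^{1/4}$ yield (2). □

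### B. Predicting a Label from a Hint

A hard observation must lie close to the hyperplane, and so it reveals something about the rule. We model this by a hint that gives the leading digits of a decision value.

Let $n\ge200$, $H\ge2$, and $0<p<1$. For independent $X,W$ uniform on $Q^n$, define the decision value, the hint, and the label by

$$u\triangleq\frac{\langle X,W\rangle}{\sqrt n},\qquad k\triangleq\lfloor Hu\rfloor,\qquad y\triangleq\mathbb 1[Hu>k+1-p]. \tag{3}$$

The hint takes at most $H\sqrt n$ values. In the next lemma, $\tau$ represents the hint together with a conversation held after it is announced. The passage from bounded information to bounded likelihood ratios follows an idea of Braverman and Weinstein [15].

**Lemma 3.** *Let $\tau$ take finitely many values. Suppose that each value $t$ has an integer $k_t$ and functions $A_t,B_t:Q^n\to[0,1]$ such that*

$$\Pr[\tau=t\mid X,W]=A_t(X)B_t(W)\,\mathbb 1[k=k_t], \tag{4}$$

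$$\sum_{t:\,k_t=\kappa}\mathbb EA_t(X)\,\mathbb EB_t(W)\le1\quad\text{for every integer }\kappa. \tag{5}$$

*Then, for every function $F$ with values in $[0,1]$,*

$$\big|\mathbb E[F(\tau)(y-p)]\big|\le C\Big(\frac{I(X,W;\tau)+1}{n\log H}+H^{-1/8}\Big). \tag{6}$$

*In addition,*

$$\Pr\big[\,|u-(k+1-p)/H|\le H^{-3/2}\big]\le CH^{-1/8}. \tag{7}$$

*Proof.* Discard the values of $\tau$ that have probability zero. Put $\mu_t=\mathbb EA_t\,\mathbb EB_t$, $\alpha_t=A_t/\mathbb EA_t$, and $\beta_t=B_t/\mathbb EB_t$. Call $t$ *central* if $|k_t|\le2H^{17/16}$. Since $\mathbb Eu^2=1/144$, the value of $\tau$ is central except with probability at most $H^{-1/8}$. By (5),

$$\sum_{t\text{ central}}\mu_t\le5H^{17/16}. \tag{8}$$

By (4) and (8), the probability that $\tau$ is central and $\alpha_\tau(X)<H^{-2}$ is at most $5H^{-15/16}$. The same holds for $\beta_\tau(W)$.

Let $\iota$ be the value of $\log(\Pr[\tau=t\mid X,W]/\Pr[\tau=t])$ at $t=\tau$. Its mean is $I\triangleq I(X,W;\tau)$. Its negative part has mean at most $1$, because $s\log(1/s)\le1$ on $(0,1]$. As $\Pr[\tau=t]\le\mu_t$, we have $\alpha_\tau(X)\beta_\tau(W)\le2^\iota$. Markov's inequality gives

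$$\Pr\big[\alpha_\tau(X)\beta_\tau(W)>H^{n/100}\big]\le\frac{100(I+1)}{n\log H}.$$

Let $G$ be the event that $\tau$ is central and both $\alpha_\tau(X)$ and $\beta_\tau(W)$ are at most $H^{n/50}$. Since $n/100+2\le n/50$, the preceding estimates bound $\Pr[G^c]$ by the right side of (6).

Set $\alpha_t$ and $\beta_t$ to zero wherever they exceed $H^{n/50}$. Let $g_t$ be the density that Lemma 2 assigns to this pair, with $\rho=H^{1/25}$. Then

$$\mathbb E[F(\tau)(y-p)\mathbb 1_G]=\sum_{t\text{ central}}F(t)\mu_t\int_{k_t/H}^{(k_t+1)/H}\big(\mathbb 1[Hs>k_t+1-p]-p\big)g_t(s)\,ds.$$

The factor in parentheses integrates to zero over its interval. By (2), each integral is therefore at most $CH^{1/20-5/4}$ in absolute value. Now (8) proves (6), since $17/16+1/20-5/4<-1/8$.

For $|k|\le2H^{17/16}$, the event in (7) confines $u$ to at most $5H^{17/16}$ intervals of length $2H^{-3/2}$. The density of $u$ is at most $C$ by Lemma 2, which proves (7). □

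### C. Locating the Required Precision

Successive roundings of the parameters will form a path in a tree, and the roundings that are too coarse for $P$ will form a subtree. The two sides must find where the path leaves the subtree. We use incremental hashing, a standard device in interactive compression (see, e.g., [16]).

**Lemma 4.** *Let both sides know a countable rooted tree and an integer $L\ge2$. The edge holds an infinite path from the root. The sensor holds a subtree $\mathcal T$ that contains the root and has at most $M$ nodes and depth at most $L$. There is a protocol of cost $O(L+\log M)$ after which, with probability at least $9/10$, the sensor knows the last node of the path in $\mathcal T$ and both sides know its depth.*

*Proof.* A *scan* of stride $h$ and length $r$ consists of at most $r$ steps. Put $\ell=\lceil\log(20r)\rceil$. At the start of a step, the sensor is at a node $v\in\mathcal T$ whose depth $j$ is known to both sides. It lists the descendants of $v$ in $\mathcal T$ at depth $j+h$ as $v_1,v_2,\dots$, in nonincreasing order of the sizes of their subtrees in $\mathcal T$.

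Shared randomness assigns a fresh random binary string to every node of depth $j+h$. In round $s=1,2,\dots$, the edge extends the revealed prefix of its own node's string to length $2s+\ell$. The sensor compares it with the strings of the nodes $v_i$, $2^{s-1}\le i<2^s$, and reports one of three outcomes. If there is a match, it moves to the first matching node and the step ends. If there is no match and the list is exhausted, it stays at $v$ and the scan ends. Otherwise the next round begins.

A step has a false match with probability at most $\sum_s2^{s-1}2^{-2s-\ell}\le1/(20r)$. A move to $v_i$ costs $O(\ell+\log i)$ bits and divides the size of the current subtree by at least $i$. A step that exhausts the list costs $O(\ell+\log M)$ bits. A scan therefore always costs $O(r\ell+\log M)$ bits, and it has no false match with probability at least $19/20$.

Starting at the root, run a scan of stride $h=\lceil\log L\rceil$ and length $\lceil L/h\rceil$. Follow it by a scan of stride $1$ and length $h$. Without false matches, the first scan stops on the path fewer than $h$ levels above the desired node, and the second reaches that node. Both scans have $r\ell=O(L)$. □

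## IV. Installation Algorithm for Bounded Densities

Let $d\ge2$ and $0<\varepsilon\le1/2$, and let $P$ have a density at most $K$ on $Q^d$. Every linear rule on $Q^d$ can be written with $\|\theta\|=1$ and $|\eta|\le\sqrt d$. Put

$$n=d+1,\quad v=(\theta,-\eta),\quad\tilde x=(x,1),\quad\lambda=\sqrt{2/\varepsilon},\quad L=\big\lceil\log(8\lambda\sqrt n\,K/\varepsilon)\big\rceil.$$

Thus $\delta(x)=\mathbb 1[\langle v,\tilde x\rangle>0]$ and $\|\tilde x\|^2\le n$. For $w\in\mathbb R^n$, define the band

$$S(w)\triangleq\{x\in Q^d:|\langle w,\tilde x\rangle|\le\lambda\sqrt n\}.$$

Call $q\in\mathbb Z^n$ *heavy* if $P(S(w))>\varepsilon/2$ for some $w\in q+[0,1)^n$, and *light* otherwise. The sensor knows which points are heavy. The edge knows the coordinatewise roundings $q_j\triangleq\lfloor2^jv\rfloor$, which satisfy $q_{j+1}-2q_j\in\{0,1\}^n$.

**Algorithm 1.**

1) *The edge sends $q_0$, and the sensor replies whether it is heavy. If it is light, they set $J=0$ and go to step 3.*
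2) *Consider the tree with root $(0,q_0)$ in which $(j,q)$ has the children $(j+1,2q+o)$, $o\in\{0,1\}^n$. Let $\mathcal T$ consist of the nodes of depth at most $L$ that are heavy together with all their ancestors. Apply Lemma 4 to the path $(j,q_j)_{j\ge0}$, and let $J-1$ be the depth found. The edge sends $q_J-2q_{J-1}$.*
3) *Using a fresh shared vector $U$ uniform on $[0,1)^n$, the edge sends $\lfloor2^Jv+U\rfloor-q_J\in\{0,1\}^n$. The sensor installs*

$$\widehat\delta(x)=\mathbb 1[\langle\widehat w,\tilde x\rangle>0],\qquad\widehat w=\lfloor2^Jv+U\rfloor-U+(\tfrac12,\dots,\tfrac12). \tag{9}$$

Step 3 is subtractive dithering [17]. The saving comes from step 2, where the sensor recognizes the leading digits of all $n$ parameters from short hashes. This works because heavy points are scarce, a fact related to the integrability estimates for the Radon transform [18].

**Lemma 5.** *The point $q_L$ is light, and $\mathbb Z^n$ contains at most $K(C\varepsilon^{-3/2})^n$ heavy points.*

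*Proof.* For $w\in q_L+[0,1)^n$, the first $d$ coordinates of $w$ form a vector of norm at least $2^L-\sqrt n\ge7\lambda\sqrt nK/\varepsilon$. Lemma 1 gives $P(S(w))\le2\sqrt2\,\varepsilon/7<\varepsilon/2$.

Take $N$ distinct heavy points $q$, with witnesses $w_q$. Let $W=w_q+U'$, where $q$ is uniform among these points and $U'$ is uniform on $Q^n$. Let $X=\sigma\tilde x$, where $x\sim P$ and $\sigma$ is uniform on $[1,2]$. All four choices are independent. The density of $W$ is at most $2^n/N$. That of $X$ is at most $K$, because $(x,\sigma)\mapsto\sigma\tilde x$ is injective with Jacobian $\sigma^d\ge1$.

We have $x\in S(w_q)$ with probability at least $\varepsilon/2$. Given $x$ and $q$, Chebyshev's inequality shows that $|\langle U',\tilde x\rangle|\le\sqrt n$ with probability at least $11/12$. Lemma 2 now yields

$$\frac\varepsilon3\le\Pr\Big[\frac{|\langle X,W\rangle|}{\sqrt n}\le2(\lambda+1)\Big]\le C\lambda\,(K/N)^{1/n}.$$

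Solving for $N$ completes the proof. □

We can now show that Algorithm 1 is optimal, and that its saving requires both interaction and decoding that depends on $P$.

**Theorem 6.** *There is an absolute constant $d_0$ such that, given $d\ge d_0$, $K\ge1$, and $0<\varepsilon\le10^{-4}$, the least cost of an $\varepsilon$-accurate protocol for densities at most $K$ on $Q^d$ is*

1) *$\Theta(\log K+d\log(1/\varepsilon))$ among all protocols;*
2) *$\Theta(d\log(K/\varepsilon))$ among one-way protocols;*
3) *$\Theta(d\log(K/\varepsilon))$ among explicit protocols.*

*The implied constants are absolute.*

*Proof.*

*1. Upper bounds.* Outside the tree search, Algorithm 1 sends $O(d)$ bits. By Lemma 5, $|\mathcal T|\le(L+1)K(C\varepsilon^{-3/2})^n$. By Lemma 4, the total cost is $O(\log K+d\log(1/\varepsilon))$.

If the search succeeds or is skipped, the sensor knows $q_J$. This point is light, so $P(S(2^Jv))\le\varepsilon/2$. The vector $\widehat w-2^Jv$ is uniform on $Q^n$. Thus, for each $x$,

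$$\Pr\big[|\langle\widehat w-2^Jv,\tilde x\rangle|>\lambda\sqrt n\big]\le\frac1{12\lambda^2}=\frac\varepsilon{24}.$$

With probability at least $11/12$, the points $x$ for which this deviation occurs have $P$-mass at most $\varepsilon/2$. Every other point outside $S(2^Jv)$ is classified correctly. Hence (1) holds.

For parts 2 and 3, the edge sends $\lfloor2^Lv+U\rfloor$ in full, and the sensor applies (9) with $J=L$. This protocol is one-way and explicit, and it is accurate by the same argument. The first $d$ coordinates of the message form an integer vector of norm at most $2^L+\sqrt d$. Comparing volumes, there are at most $(C2^L/\sqrt d)^d\le(C\lambda K/\varepsilon)^d$ such vectors. The last coordinate takes $O(L)$ bits, so the cost is $O(d\log(K/\varepsilon))$.

*2. Accuracy term.* Write $x=(x',x_d)$ and $\delta_w(x)=\mathbb 1[x_d>\langle w,x'\rangle]$ for $w\in\mathbb R^{d-1}$. Let $P_0$ be uniform on $Q^d$. We claim that

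$$P_0(\delta_w\ne\delta_{w'})\ge\|w-w'\|/10\quad\text{if }\|w\|,\|w'\|\le1/4. \tag{10}$$

Put $\Delta=\langle w-w',x'\rangle$. Then $\mathbb E\Delta^2=\|w-w'\|^2/12$ and $\mathbb E\Delta^4\le3(\mathbb E\Delta^2)^2$, so Hölder's inequality gives $\mathbb E|\Delta|\ge(\mathbb E\Delta^2/3)^{1/2}$. Given $x'$, the two rules disagree with probability $|\Delta|$, unless $\langle w,x'\rangle$ or $\langle w',x'\rangle$ lies outside $[-\frac12,\frac12]$. That exception has probability at most $1/24$ by Chebyshev's inequality. By the Cauchy–Schwarz inequality, the left side of (10) is at least $(3^{-1/2}-24^{-1/2})\|w-w'\|/\sqrt{12}$, which proves the claim.

A ball of radius $R$ in $\mathbb R^{d-1}$ has an $r$-separated subset of at least $(R/r)^{d-1}$ points. Take $R=1/4$ and $r=21\varepsilon$, and give the sensor $P_0$. Fix the randomness so that the protocol succeeds on two thirds of the corresponding rules. The output is then determined by the transcript, and by (10) one output serves at most one rule. Consequently, $2^T\ge\frac23(84\varepsilon)^{-(d-1)}$, and

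$$T\ge c\,d\log(1/\varepsilon). \tag{11}$$

*3. Concentration term.* In this step, use (3) with $n=d-1$, $p=1/2$, and $H$ a power of two. Put $s=(k+\frac12)/H$, and partition $Q^n$ into cells of side $H^{-2}$. Give the edge the rule $\delta(x)=\mathbb 1[\langle W,x'\rangle/n>x_d]$. Give the sensor the uniform distribution $P$ on the product of the cell containing $X$ and the interval of length $H^{-2}/\sqrt n$ centered at $s/\sqrt n$. This box lies in $Q^d$, and the density is $\sqrt nH^{2d}\le H^{3d}$. Suppose that $H^{3d}\le K$.

For $x\sim P$,

$$\sqrt n\,\big(\langle W,x'\rangle/n-x_d\big)=u-s+\xi,\qquad\xi=\frac{\langle W,x'-X\rangle}{\sqrt n}+s-\sqrt n\,x_d.$$

Since $x'-X$ is independent of $W$, we have $\mathbb E\xi^2\le H^{-4}$. By Chebyshev's inequality and (7), $\delta(x)=y$ except with probability $CH^{-1/8}$. By Markov's inequality, $P(\delta\ne y)\le1/4$ except with probability $CH^{-1/8}$.

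Let $F=\mathbb 1[P(\widehat\delta=1)>1/2]$. By (1), the randomness can be fixed so that $\Pr[F=y]\ge2/3-CH^{-1/8}$. The label $y$ is unbiased by symmetry, so

$$\mathbb E[F(y-\tfrac12)]\ge\tfrac1{12}-CH^{-1/8}.$$

Let $\tau$ consist of $k$, the transcript, and $F$. With any fixed value substituted for $k$, the sensor's input depends only on $X$ and the edge's only on $W$. The transcript and $F$ then partition $Q^n\times Q^n$ into product sets, which gives (4) and (5). Also, $I(X,W;\tau)\le T+1+\log(H\sqrt n)$. Lemma 3 therefore implies $T\ge c\,d\log H$ whenever $d\ge d_0$ and $H\ge H_0$, for absolute constants $d_0,H_0$.

If $K\ge(2H_0)^{3d}$, take the largest admissible $H$ to obtain $T\ge c\log K$. For smaller $K$, the same bound follows from (11). This proves part 1.

*4. One-way protocols.* We use an augmented-indexing argument, as in [5]. For $\|w\|\le1/248$ and $R\ge2$, let $P_{w,R}$ be the image of $P_0$ under

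$$\Phi_{w,R}(x)=\big(x',\ \langle w,x'\rangle+x_d/R\big),$$

with the last coordinate reduced modulo $1$ into $[-\frac12,\frac12)$. Its density is at most $R$. The reduction has no effect when $|\langle w,x'\rangle|<1/4$, a condition that fails with probability less than $10^{-4}$.

Fix a $1/16$-separated set of $2^{d-1}$ points in the ball of radius $1/8$ about the origin. Draw $w_1,\dots,w_\ell$ from it independently and uniformly, where $\ell=\lfloor\log_{32}K\rfloor$. The edge holds $\delta_\theta$ for $\theta=\sum_i32^{-i}w_i$. The partial sums $\theta_{<j}=\sum_{i<j}32^{-i}w_i$ have norm at most $1/248$.

Suppose the sensor holds $P_{\theta_{<j},32^j}$ for some $j\le\ell$, and let $\Phi$ be the corresponding map. Wherever the reduction has no effect, $\delta_\theta\circ\Phi=\delta_{w^*}$, with $w^*=32^j(\theta-\theta_{<j})$ and $\|w^*-w_j\|\le1/248$. With probability at least $2/3$, therefore, $P_0(\widehat\delta\circ\Phi\ne\delta_{w^*})\le2\cdot10^{-4}$. By (10), this locates $w^*$ to within $4\cdot10^{-3}$, which determines $w_j$.

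Thus $w_j$ can be recovered with probability $2/3$ from the message, the shared randomness, and $w_{<j}$. By Fano's inequality, the conditional information in the message about $w_j$, given the other two, is at least $\frac23(d-1)-1$. The message is the same for every $j$, so the chain rule gives $T\ge c\,d\ell$. Together with (11), this proves part 2.

*5. Explicit protocols.* By (11), we may assume $K\ge1488^2$. Consider the instances $(\delta_w,P_{w,K})$, where $w$ ranges over a $6/K$-separated set of at least $(K/1488)^{d-1}$ points in the ball of radius $1/248$.

Given $x'$ with $|\langle w,x'\rangle|<1/4$, the last coordinate is uniform on an interval of length $1/K$ centered at the true boundary. A linear rule whose coefficient of $x_d$ is nonpositive errs on at least half of that interval. An accurate linear rule must therefore have the form $\mathbb 1[x_d>f(x')]$ with $f$ affine. It errs on half of the interval whenever $|f(x')-\langle w,x'\rangle|\ge1/(2K)$, so this event has probability at most $2\varepsilon+10^{-4}<1/4$.

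If one linear rule serves both $w$ and $w'$, then $|\langle w-w',x'\rangle|<1/K$ with probability at least $1/2$. Lemma 1 gives $\|w-w'\|\le4\sqrt2/K$, and hence $w=w'$. Fixing the randomness and counting transcripts, we obtain $2^T\ge\frac23(K/1488)^{d-1}$. Together with (11), this proves part 3. □

## V. Lower Bound for Quantized Features

Theorem 6 shows that, for bounded densities, a rule costs about as much as one observation, plus the $d\log(1/\varepsilon)$ bits needed even when $P$ is public. The analogous bound for quantized features would be $O(db)$ at fixed accuracy. The true cost is that of $d$ observations, even if we ask only for a small fixed correlation with the rule.

**Theorem 7.** *For every $\gamma\in(0,1)$ there are $c_\gamma>0$ and $d_\gamma$ with the following property. Given*

1) *integers $d\ge d_\gamma$, $b\ge1$, and $1\le m\le c_\gamma d$;*
2) *a number $p\in(0,1)$;*

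*there is a random pair $(\delta,P)$, with $\delta$ linear and $P$ uniform on a list of $m$ points of $\{0,\dots,2^b-1\}^d$, such that every protocol of cost at most $c_\gamma mdb$ satisfies*

$$\big|\mathbb E\,P(\widehat\delta=1,\ \delta=1)-p\,\mathbb E\,P(\widehat\delta=1)\big|\le\gamma. \tag{12}$$

*Consequently, for all $d$ above an absolute constant, all $b\ge1$, and $0\le\varepsilon\le1/5$, the least cost of an $\varepsilon$-accurate protocol for quantized features is $\Theta(d^2b)$. This order is attained by an explicit one-way protocol.*

*Proof.* We store $m$ independent weight vectors at successive scales of one parameter vector. The $i$-th observation cancels the first $i-1$ scales and poses the problem of Lemma 3 at scale $i$.

*1. Layered instance.* Let $a$ be a positive integer, to be chosen depending only on $\gamma$. Put

$$H=2^{ab},\qquad\Lambda=H^2,\qquad n=\lfloor d/(6a)\rfloor.$$

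Our choice of constants will ensure $n\ge\max\{200,m\}$. Take independent $X_1,W_1,\dots,X_m,W_m$ uniform on $Q^n$, and define $u_i,k_i,y_i$ from $(X_i,W_i)$ by (3). Partition $Q^n$ into cells of side $1/\Lambda$, and let $\bar x_i$ be the center of the cell containing $X_i$. With $[\,\cdot\,]$ denoting rounding down to a multiple of $\Lambda^{-m-1}$, define

$$\theta_{<i}=\frac1{\sqrt n}\sum_{j<i}\Lambda^{-j}W_j,\qquad r_i=\big[\langle\theta_{<i},\bar x_i\rangle\big],\qquad s_i=r_i+\big[\Lambda^{-i}(k_i+1-p)/H\big].$$

The sensor receives the ordered list of the points $z_i=(\bar x_i,s_i)$, which determines $P$. The edge receives $\delta(x,s)=\mathbb 1[\langle\theta,x\rangle>s]$, where $\theta=\theta_{<m+1}$.

Each coordinate of $\bar x_i$ lies in a fixed arithmetic progression of $\Lambda$ terms, so it is an affine function of $2a$ digits in base $2^b$. Both $r_i$ and $s_i$ lie in a fixed progression of at most $2\sqrt n\Lambda^{m+1}$ terms. Hence $s_i$ is an affine function of at most $2a(m+1)+n$ such digits. Altogether, $z_i$ needs at most $6an\le d$ digits. We use these digits as features, padded with zeros. The rule $\delta$ is linear in them.

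*2. Labels.* By construction,

$$\Lambda^i\big(\langle\theta,\bar x_i\rangle-s_i\big)=u_i-(k_i+1-p)/H+\xi_i,$$

where $\xi_i$ differs by at most $2/\Lambda$ from

$$\frac1{\sqrt n}\Big(\langle W_i,\bar x_i-X_i\rangle+\sum_{j>i}\Lambda^{i-j}\langle W_j,\bar x_i\rangle\Big).$$

Independence gives $\mathbb E\xi_i^2\le C\Lambda^{-2}=CH^{-4}$. By Chebyshev's inequality and (7),

$$\Pr[\delta(z_i)\ne y_i]\le CH^{-1/8}. \tag{13}$$

*3. Product structure.* It suffices to prove (12) for each fixed value of the protocol's randomness. Let $\tau$ record all the hints $(r_j,k_j)$, the transcript, and the $m$ outputs $\widehat\delta(z_j)$. It takes at most $2^D$ values, where

$$D\le T+Cm(m+\log n)\log H. \tag{14}$$

Fix $i$ and condition on $V_i=(W_{<i},X_{>i})$, as in the direct-sum argument of [16]. The remaining variables are $X_{\le i}$ and $W_{\ge i}$. For a possible value $t$, the event $\tau=t$ is the conjunction of three conditions.

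- The hints $r_j$, $j\le i$, and $k_j$, $j<i$, have their recorded values. Moreover, the list built from $X_1,\dots,X_m$ and the *recorded* hints is consistent with the sensor's messages and outputs in $t$. These requirements involve only $X_{\le i}$ and define a set $\mathcal A_t$.
- The hints $r_j,k_j$, $j>i$, have their recorded values, and $\theta$ is consistent with the edge's messages in $t$. These requirements involve only $W_{\ge i}$ and define a set $\mathcal B_t$.
- The hint $k_i$ has its recorded value.

Thus (4) holds conditionally for $(X_i,W_i)$, with $A_t=\Pr[X_{\le i}\in\mathcal A_t\mid X_i]$ and $B_t=\Pr[W_{\ge i}\in\mathcal B_t\mid W_i]$.

Suppose that $t$ and $t'$ record the same $k_i$, and that $\mathcal A_t\times\mathcal B_t$ meets $\mathcal A_{t'}\times\mathcal B_{t'}$. A common point forces all the other hints to agree. At that point, both records describe a run on the same two inputs, so their transcripts and outputs agree as well. Hence $t=t'$. The product sets with a given recorded $k_i$ are therefore disjoint, which proves (5).

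*4. Information budget.* Since all the vectors $X_j,W_j$ are independent,

$$\begin{aligned}
I(X_i,W_i;\tau\mid V_i)&=I(W_i;\tau\mid W_{<i},X_{>i})+I(X_i;\tau\mid W_{\le i},X_{>i})\\
&\le I(W_i;\tau\mid W_{<i},X_{\le m})+I(X_i;\tau\mid X_{>i},W_{\le m}).
\end{aligned}$$

By the chain rule, the sum over $i$ is at most $2D$. Apply Lemma 3 conditionally on $V_i$, with $F(\tau)=\widehat\delta(z_i)$, and average over $V_i$ and $i$. Using (13) and (14), we find

$$\Big|\frac1m\sum_{i=1}^m\mathbb E\big[\widehat\delta(z_i)(\delta(z_i)-p)\big]\Big|\le C\Big(\frac T{mn\log H}+\frac{m+\log n}n+2^{-a/8}\Big). \tag{15}$$

*5. Choice of constants.* The left side of (15) is that of (12). Choose $a$ so that $C2^{-a/8}\le\gamma/3$. For large $d$ we have $n\ge d/(12a)$, and so

$$T/(mn\log H)\le12c_\gamma,\qquad m/n\le12ac_\gamma.$$

Choosing $c_\gamma$ small and then $d_\gamma$ large ensures $n\ge\max\{200,m\}$ and proves (12).

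Applying (12) to the silent protocol with $\widehat\delta\equiv1$ shows that $|\mathbb EP(\delta=1)-p|\le\gamma$. Now take $p=1/2$, $\gamma=1/100$, and $m=\lfloor c_\gamma d\rfloor$. Every protocol of cost at most $c_\gamma mdb$ has

$$\mathbb EP(\widehat\delta\ne\delta)=\mathbb EP(\delta=1)+\mathbb EP(\widehat\delta=1)-2\,\mathbb EP(\widehat\delta=1,\delta=1)\ge0.47.$$

A $1/5$-accurate protocol has expected error at most $\frac23\cdot\frac15+\frac13=\frac7{15}<0.47$, so its cost is $\Omega(d^2b)$.

Finally, linear rules have VC dimension $d+1$. By Sauer's lemma, they induce at most $(2^{db}+1)^{d+1}$ functions on the grid. The edge can therefore name its rule exactly in $O(d^2b)$ bits. □

To interpret (12) in the setting of [1], regard $\widehat\delta$ as the transmission filter, and suppose that its expected transmission probability is at most $\varphi_*$. For $\gamma<p$, the share of positives it delivers is

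$$\frac{\mathbb EP(\widehat\delta=1,\ \delta=1)}{\mathbb EP(\delta=1)}\le\frac{p\varphi_*+\gamma}{p-\gamma}.$$

As $\gamma\to0$, the bound tends to $\varphi_*$, the share delivered by random sampling. This holds for every fixed $p$, including values far below $\varphi_*$. In the worst case, then, a filter with a fixed advantage over random sampling costs the same order of communication as the exact classifier. The dependence on $m$ also shows that, for a list of up to a small constant multiple of $d$ observations, uploading all their feature vectors is optimal up to a constant factor.

## VI. Conclusions

We determined the order of the worst-case number of bits needed to install a linear rule on a sensor, for large dimension and small error, in two feature models. For bounded densities, sending the parameters pays for the concentration of the data once per coordinate, whereas an optimal interactive protocol pays for it once in total. For arbitrary distributions of quantized features, interaction saves at most a constant factor, even when the goal is only a weak transmission filter.

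These results measure communication alone. Algorithm 1 has the sensor examine a set of lattice points that may be exponentially large, and we do not know whether a computationally limited sensor can attain the same cost. The instances behind the bound $\Omega(d^2b)$ have margins exponentially small in $db$, so that bound leaves room for cheaper protocols under a margin assumption.
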